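# THE COST OF CONSTRAINT AGGREGATION IN QUASI-CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger [1] showed that, under mild regularity conditions, the $m$ convex constraints of a quasi-convex program can be replaced by one nonnegative combination of them. He described this as a trade of constraints for unknowns, the unknowns being the weights. Subproblems with $k$ such combinations were later introduced [2], [3], and convergent searches for the weights are known [4], [5]. To my knowledge, however, the published lower bounds on the length of the search [6]–[8] concern one combination at a time. This paper determines how much is gained by allowing $k$.

The main result concerns deterministic procedures and constraint functions bounded below by $-1$. The worst-case number of subproblems needed to reach constraint violation $\varepsilon\le1$ is, to within absolute constant factors,

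$$
(m-k)\log\Bigl(1+\frac1{\varepsilon^2}\Bigl(\frac1k-\frac1m\Bigr)\Bigr), \tag{1}
$$

provided that $k\le m/2$ or $\varepsilon\le 1/k-1/m$. The lower bound holds for all $1\le k<m$ without this proviso, even for strictly convex quadratic programs with linear constraints.

Thus for $\varepsilon^{-2}\le k\le m/2$ the count is of order $m/(k\varepsilon^2)$, and added constraints are repaid in full. For $k\le\min(1/\varepsilon,m/2)$ they save at most a constant factor over Luenberger's single constraint. The last section treats constraint functions that are also bounded above.

**2. Aggregated programs.** We consider feasible problems of the form

$$
\text{minimize } f(x)\quad\text{subject to}\quad G(x)\le0,\quad x\in\Omega, \tag{2}
$$

where $\Omega\subset R^n$ is convex, $f$ is quasi-convex and $G:\Omega\to R^m$ is convex. The optimal value is $\mu_0$. We write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $S=\{\lambda\in R^m:\lambda\ge0,\ \mathbf 1'\lambda=1\}$.

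To give a scale to violations we assume $G\ge-\mathbf 1$ on $\Omega$. Equivalently, the constraints read $g_i(x)\le1$ with $g_i\ge0$, and violations are relative errors. The program has *width* $\rho\in[2,\infty]$ if also $G\le(\rho-1)\mathbf 1$.

For a nonnegative $k\times m$ matrix $\Lambda$ the *subproblem* is

$$
\text{minimize } f(x)\quad\text{subject to}\quad \Lambda G(x)\le0,\quad x\in\Omega. \tag{3}
$$

We assume that these minima are attained. A *procedure* knows $\Omega$ and the parameters, but learns about $f$ and $G$ only through (3). At step $t$ it chooses $\Lambda_t$, deterministically, from its previous observations. It receives a solution $x_t$ together with $f(x_t)$ and $z_t=G(x_t)$. Finally it must produce $\bar x\in\Omega$ with

$$
f(\bar x)\le\mu_0,\qquad G(\bar x)\le\varepsilon\mathbf 1. \tag{4}
$$

Let $N_\rho(m,k,\varepsilon)$ be the least number of steps in which this can be guaranteed for all programs of width $\rho$, in any number of variables, and let $N=N_\infty$. Throughout,

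$$
1\le k<m,\qquad 0<\varepsilon\le1,\qquad d=m-k,\qquad \sigma=\Bigl(\frac1k-\frac1m\Bigr)^{1/2},
$$

and $c,C$ denote positive absolute constants that may change from line to line.

By the minimax theorem for matrices, the number

$$
v=v(z_1,\dots,z_T)=\max_{\lambda\in S}\ \min_{t\le T}\lambda'z_t
$$

is the least possible largest component of a convex combination of the $z_t$. If $v\le\varepsilon$, the corresponding combination of the $x_t$ satisfies (4), because $G$ is convex, $f$ is quasi-convex and $f(x_t)\le\mu_0$.

For the converse, define a *reply rule* to be a way of choosing, from $\Lambda_1,\dots,\Lambda_t$, a vector $z_t\ge-\mathbf 1$ with $\Lambda_tz_t\le0$. It has width $\rho$ if always $z_t\le(\rho-1)\mathbf 1$.

LEMMA 1. *Suppose a reply rule forces $v(z_1,\dots,z_T)>\varepsilon$. Then every procedure with at most $T$ steps fails to achieve $G(\bar x)\le\varepsilon\mathbf 1$ on some program in which $\Omega$ is a simplex, $f$ is a strictly convex quadratic, $G$ is linear, and $G<0$ somewhere. If the rule has width $\rho$ and $\varepsilon\le1/4$, so does the program.*

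*Proof.* We may assume that exactly $T$ steps are taken. Let $\Omega$ be the unit simplex in $R^{T+2}$. For $x=(\xi_j)$ put

$$
f(x)=\|x\|^2+\sum_jp_j\xi_j,\qquad G(x)=\sum_j\xi_jz_j .
$$

The pair $(z_t,p_t)$ is fixed at step $t$, with $z_t$ supplied by the rule and $p_t$ specified below.

At step $t$ return the solution $x_t=(\xi_j)$ of (3) restricted to the face spanned by the first $t$ vertices. This problem is feasible since $\Lambda_tz_t\le0$. Its constraints are linear, so there are $y_t\ge0$ and a number $\alpha_t$ with

$$
2\xi_j+p_j+y_t'\Lambda_tz_j\ge\alpha_t \tag{5}
$$

for $j\le t$, and with equality when $\xi_j>0$. Whenever a new $z_j$ is fixed, take $p_j\ge0$ so large that $p_j+y_t'\Lambda_tz_j\ge\alpha_t$ for all earlier steps $t$. Then (5) holds for every $j$. Hence $x_t$ is the unique solution of the $t$th subproblem of the completed program.

Let $\bar x$ be the output. After interchanging the last two indices if necessary, $\bar\xi_{T+1}\le\bar\xi_{T+2}$. Set $z_{T+1}=-\varepsilon\mathbf 1$ and $z_{T+2}=4\varepsilon\mathbf 1$. If $\lambda$ attains $v$, then $\lambda'G(\bar x)\ge\gamma$, where $\gamma=\min(v,3\varepsilon/2)>\varepsilon$. ∎

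The same proof with $T=0$ shows that at least one step is needed.

Our bounds also apply to the search for multipliers. Let $\omega(z)=\inf\{f(x):x\in\Omega,\ G(x)\le z\}$ be the primal function of [1]. If $v\le\varepsilon$, one of the subproblems solved has value at least $\omega(\varepsilon\mathbf 1)$. In the program of Lemma 1, on the other hand, $G(x)\le\varepsilon\mathbf 1$ forces $\xi_{T+1}\ge(\gamma-\varepsilon)/(\gamma+\varepsilon)$. For large $p_{T+1}$, therefore, none of the $T$ subproblems reaches that value.

Four known facts will be used.

(i) A closed half-space whose interior misses the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [9].

(ii) Let $Y$ be a linear function of a point uniformly distributed in a convex body. If $Y$ has mean $0$ and standard deviation $\tau>0$, then $\Pr(Y\ge0)\ge1/e$ and the density of $Y$ is at most $1/\tau$ [10, §5].

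(iii) An affine section of $[0,1]^m$ of codimension $j$ has volume at most $2^{j/2}$. This is proved in [11] for central sections, which are the largest by Brunn's theorem.

(iv) The section of a cube $[-1,1]^p$ by an $m$-dimensional linear subspace has volume at least $2^m$ [12].

**3. The lower bound.** A reply must satisfy the $k$ constraints imposed on it and still be violated, on average, under one weight vector that serves for all replies. The next lemma produces a reply $z$ together with a short correction $u$ of the weights. The subspace $L$ will contain the rows of $\Lambda_t$, and $V$ will describe what the correction must leave unchanged. The use of vertices here, and of frozen coordinates in Lemma 4, is borrowed from discrepancy theory [13].

LEMMA 2. *Let $L,V$ be subspaces of $R^r$ and let $s$ be real, with $10(\dim L+1)\le s\le r$ and $\dim V\le r/10$. There are $z\perp L$ and $u\perp V$ such that*

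$$
0\le z+\mathbf 1\le\frac{2r}{s}\mathbf 1,\qquad \|u\|_\infty\le1,\qquad \|u\|^2\le s,\qquad u'z\ge\frac r5 .
$$

*Proof.* Put $\ell=\dim L$ and $b=r/s\ge1$. Let $P$ be the orthogonal projection onto $V^\perp$, and let $\pi_i=1-P_{ii}\ge0$, so that $\mathbf 1'\pi=\dim V$. The polytope

$$
\{h\in[0,b]^r:\ h-\mathbf 1\text{ is orthogonal to }L,\ \mathbf 1\text{ and }\pi\}
$$

contains $\mathbf 1$. Let $h$ be a vertex and let $J=\{i:h_i=b\}$. At most $\ell+2$ components of $h$ lie strictly between $0$ and $b$. Since $\mathbf 1'h=bs$ and $\pi'h\le bs/10$,

$$
s-\ell-2\le|J|\le s,\qquad \sum_{i\in J}\pi_i\le s/10 .
$$

The principal submatrix of $I-P$ on $J$ is thus positive semidefinite with trace at most $s/10$. At most $s/5$ of its eigenvalues exceed $1/2$. Extend the remaining eigenvectors by zero, and let $E$ be the intersection of their span with $L^\perp$. Then

$$
\dim E\ge\frac{4s}5-2(\ell+1)\ge\frac{3s}5,\qquad \|y\|^2\le2\|Py\|^2\quad(y\in E).
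$$

Let $y$ be a vertex of $\{y\in E:\|y\|_\infty\le1,\ \|Py\|_\infty\le1\}$ and put $u=Py$. At least $\dim E$ of the numbers $y_i,u_i$ equal $\pm1$. Hence

$$
3\|u\|^2\ge\|y\|^2+\|u\|^2\ge 3s/5 .
$$

Also $\|u\|^2\le\|y\|^2\le|J|\le s$. Change the signs of $y$ and $u$, if necessary, so that $u'(h-\mathbf 1)\ge0$, and set $z=h-\mathbf 1+by$. Then $z\perp L$. Since $y$ is supported on $J$, we have $0\le h+by\le2b\mathbf 1$. Finally $u'z\ge bu'y=b\|u\|^2\ge r/5$. ∎

LEMMA 3. *Let $d\ge10$, and let $L,V$ be subspaces of $R^m$ with $\dim L\le k+1$ and $\dim V\le d/10$. There are $z\perp L$ and $u\perp V$ such that*

$$
0\le z+\mathbf 1\le\max\Bigl(2,\frac m{5k}\Bigr)\mathbf 1,\qquad \|u\|_\infty\le1,\qquad u'z\ge\max\Bigl(\frac d5,\frac{m\sigma\|u\|}{28}\Bigr).
$$

*Proof.* If $10(k+2)\le m$, apply Lemma 2 with $s=10(k+2)\le30k$. The last inequality follows from $u'z\ge m/5$ and $\sigma\|u\|\le\sqrt{30}<28/5$.

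Otherwise $m<30k$. The space $(L+V)^\perp$ has dimension at least $d-1-d/10\ge4d/5$. Let $z=u$ be a vertex of its intersection with $[-1,1]^m$. Then $u'z=\|u\|^2\ge4d/5$, and $m^2\sigma^2=md/k\le30d\le38\|u\|^2$. ∎

LEMMA 4. *For $T\ge1$ there are reply rules that force, respectively,*

(a) $v\ge8^{-T}$;

(b) $v\ge m/((k+1)T)-1$;

(c) $v\ge\min\{d/(10m),\ (\sigma/251)\sqrt{d/T}\}$, *if $T\le d/40$;*

(d) $v\ge(\sigma/1680)\,4^{-10T/d}$, *if $d\ge10$.*

*The rule in* (c) *has width $\max(2,m/(5k))$.*

*Proof.* (a) At step $t$ let $\eta=8^{1-t}$, and suppose $\lambda\in S$ has inner product at least $\eta$ with all earlier replies, which lie in $[-1,1]^m$. Choose $z$ in the kernel of $\Lambda_t$ with $\|z\|_\infty=1$ and some component, say the $i$th, equal to $1$. If $\lambda'z\le-\eta/8$, reply $-z$ and retain $\lambda$. Otherwise reply $z$ and replace $\lambda$ by $(1-\eta/4)\lambda+(\eta/4)e_i$. In both cases all inner products are now at least $\eta/8$.

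(b) Reply $g-\mathbf 1$, where $g$ is a vertex of $\{g\ge0:\Lambda_tg=\Lambda_t\mathbf 1,\ \mathbf 1'g=m\}$. Such a vertex has at most $k+1$ nonzero components. A convex combination of $T$ of them has sum $m$, and so has a component at least $m/((k+1)T)$.

(c) Let $\gamma$ be the stated minimum. Starting from $w_0=\mathbf 1$, we maintain

$$
w_t\ge0,\quad \mathbf 1'w_t=m,\quad w_t'z_j=\gamma m\ \ (j\le t),\quad \|w_t-\mathbf 1\|^2\le t(28\gamma/\sigma)^2 . \tag{6}
$$

At step $t\le T$ let $F$ be the set of components of $w_{t-1}$ that are less than $1/2$. By (6),

$$
|F|\le4T(28\gamma/\sigma)^2\le 3136\,d/251^2<d/20 .
$$

Let $L$ be spanned by $w_{t-1}$ and the rows of $\Lambda_t$. Let $V$ be spanned by $\mathbf 1$, $w_{t-1}$, the earlier replies, and the $e_i$ with $i\in F$. Then $\dim V\le T+1+|F|\le d/10$, and $d\ge40$. Take $z,u$ from Lemma 3, reply $z_t=z$, and set

$$
w_t=w_{t-1}+\frac{\gamma m}{u'z}\,u .
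$$

The increment vanishes on $F$, and its components have modulus at most $5\gamma m/d\le1/2$. Thus $w_t\ge0$. The equalities in (6) follow from $u\perp V$ and $z\perp w_{t-1}$. The increment has length at most $28\gamma/\sigma$ and is orthogonal to $w_{t-1}-\mathbf 1$, which gives the last part of (6). The vector $\lambda=w_T/m$ proves (c).

(d) We construct polytopes $[0,1]^m=K_0\supset K_1\supset\cdots$ with $\operatorname{vol}K_t\ge4^{-t}$. At step $t\le T$ let $W$ be uniform on $K_{t-1}$. Put $j=\lfloor d/10\rfloor+1$, and let $\kappa$ be the $j$th smallest eigenvalue of the covariance matrix of $W$.

Project $W$ onto the span of the first $j$ eigenvectors. By (iii), the projection has density at most $2^{j/2}4^T$, so its entropy is at least $-\log(2^{j/2}4^T)$. Since the Gaussian maximizes entropy for given covariance, this entropy is at most $(j/2)\log(2\pi e\kappa)$. Therefore

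$$
\sqrt\kappa\ge(4\pi e)^{-1/2}4^{-T/j}\ge\tfrac16\,4^{-10T/d}.
$$

Let $V$ be spanned by the first $j-1$ eigenvectors, and let $L$ be spanned by the mean of $W$ and the rows of $\Lambda_t$. Reply with the vector $z_t=z$ of Lemma 3. Its projection onto $V^\perp$ has length at least $u'z/\|u\|\ge m\sigma/28$. Hence $W'z_t$ has mean zero and standard deviation

$$
\tau\ge\frac{m\sigma}{168}\,4^{-10T/d}.
$$

Put $K_t=\{w\in K_{t-1}:w'z_t\ge\tau/10\}$. By (ii) this retains at least the fraction $1/e-1/10>1/4$ of the volume. Any $w\in K_T$ has $0<\mathbf 1'w\le m$, and $\lambda=w/\mathbf 1'w$ proves (d). ∎

THEOREM 1. *For all $1\le k<m$ and $0<\varepsilon\le1$,*

$$
N(m,k,\varepsilon)\ge c\,(m-k)\log(1+\sigma^2/\varepsilon^2).
$$

*The bound holds already for the quadratic programs of Lemma 1.*

*Proof.* Suppose that $T\ge1$ steps suffice, and put $\beta=\sigma/\varepsilon$. By Lemma 1, each applicable bound in Lemma 4 is at most $\varepsilon$. If $d<10$, then (a) gives $T\ge\max(1,\log_8(1/\varepsilon))$, which is enough since $\beta\le1/\varepsilon$.

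Let $d\ge10$. By (c), either $T>d/40$, or $T\ge d\beta^2/251^2$, or $\varepsilon\ge d/(10m)$. In the last case $d\beta^2=d^2/(km\varepsilon^2)\le100m/k$, while (b) gives $T\ge m/(4k)$. In every case, therefore, $T\ge cd\min(1,\beta^2)$. This proves the theorem for $\beta\le1680^2$. For larger $\beta$, (d) gives

$$
T\ge\frac d{10}\log_4\frac{\beta}{1680}\ge\frac d{20}\log_4\beta . \qquad∎
$$

**4. Attainment of the bound.** Three procedures are needed. The first regroups the constraints at every step, placing those in most danger of violation in the smallest groups. For $\rho=\infty$ its potential is a scalar form of the moving barrier of Batson, Spielman and Srivastava [14]. Its final assertion is the familiar bound for multiplicative weights [15].

LEMMA 5. *If $k\ge4$, then*

$$
N\le\Bigl\lceil\frac{64m}{k\varepsilon^2}\Bigr\rceil,\qquad 
N_\rho\le\Bigl\lceil\frac{16\rho}{\varepsilon^2}\log\Bigl(1+\frac{4m}{\rho k}\Bigr)\Bigr\rceil\quad(\rho<\infty).
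$$

*For every $k$ and finite $\rho$, $N_\rho\le\lceil16\rho\varepsilon^{-2}\log(1+m)\rceil$.*

*Proof.* Put $\eta=\varepsilon/2$, $a=\eta/(4\rho)$ and $\psi(s)=a/(e^{as}-1)$ for $s>0$. When $\rho=\infty$, read $a=0$ and $\psi(s)=1/s$. The function $\psi$ is positive, decreasing and convex, with derivative $-\psi(\psi+a)$.

Suppose $q=\psi(r)$, $g\ge0$ and $(q+a)g\le\eta/2$. Since $q+a\ge1/r$, we have $g<r$. Moreover

$$
\frac q{\psi(r-g)}=1-(q+a)\frac{1-e^{-ag}}a\ge1-(q+a)g,
$$

the middle fraction being read as $g$ when $a=0$. As $(1-\eta/2)^{-1}\le1+\eta$, it follows that

$$
\psi(r-g)\le q+(1+\eta)q(q+a)g. \tag{7}
$$

Let $\Phi=\eta k/16$ and define $s_0$ by $m\psi(s_0)=\Phi$. After $t$ steps let $s_i$ be the $i$th component of $(s_0+\eta t)\mathbf 1-\sum_{j\le t}z_j$. We maintain $s_i>0$ and $\sum_{i=1}^m\psi(s_i)\le\Phi$.

Put $r_i=s_i+1+\eta$ and $q_i=\psi(r_i)$, so that $\sum q_i\le\Phi$. Call $i$ heavy if $q_i>\eta/8$, and light otherwise. Partition the light indices greedily into groups $B$ with $\sum_Bq_i\le\eta/4$, all but at most one of the sums exceeding $\eta/8$. Impose

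$$
G_i\le0\ \ (i\text{ heavy}),\qquad \sum_{i\in B}q_iG_i\le0\ \ (\text{each }B),\qquad \sum_{i\text{ light}}q_i(q_i+a)G_i\le0. \tag{8}
$$

These are at most $8\Phi/\eta+2=k/2+2\le k$ constraints.

Write the reply as $g-\mathbf 1$, so that $s_i$ becomes $r_i-g_i$. For heavy $i$ this is an increase. For light $i$, the group constraint and $g\ge0$ give $q_ig_i\le\eta/4$, and we also have $ag_i\le\eta/4$. Hence $r_i-g_i>0$. By (7), the last constraint in (8), and convexity,

$$
\sum_{\text{light}}\psi(r_i-g_i)\le\sum_{\text{light}}\bigl[q_i+(1+\eta)q_i(q_i+a)\bigr]\le\sum_{\text{light}}\psi(s_i).
$$

This completes the induction.

Positivity of the $s_i$ gives $v\le\eta+s_0/T$, which is at most $\varepsilon$ once $T\ge s_0/\eta$. Since $s_0=a^{-1}\log(1+am/\Phi)$, or $m/\Phi$ when $a=0$, the first two bounds follow.

For the last bound take $\Phi=a$, treat every index as light, and impose only the last constraint in (8). The same argument applies because $(q_i+a)g_i\le2a\rho=\eta/2$. ∎

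The other two procedures cut through centers of gravity (see [6]) and stop as soon as $v\le\varepsilon$. The first of them spends $k-1$ constraints on keeping the replies short. Its volume estimate follows Ball and Pajor [16].

LEMMA 6. *If $k\ge2$, then $N\le Cm\,[1+\log(1+1/(k\varepsilon^2))]$.*

*Proof.* Fix a partition of the indices into $k-1$ blocks of size at most $\lceil m/(k-1)\rceil\le4m/k$. At every step impose $\sum_BG_i\le0$ for each block $B$. On the simplex $\{\zeta\in R^B:\zeta\ge-\mathbf 1,\ \mathbf 1'\zeta\le0\}$ we have $\|\zeta\|^2\le|B|^2$, as is seen at its vertices. Every reply therefore has $\|z_t\|^2\le4m^2/k$.

Let $K_0=\{w:\|w\|_1\le2\}$. At step $t$ let $\bar w$ be the centroid of $K_{t-1}$, and use its positive part $\bar w_+$ as the remaining row. Form $y_t$ from $z_t$ by taking positive parts in those components where $\bar w$ is negative. Then

$$
y_t\ge z_t,\qquad \|y_t\|\le\|z_t\|,\qquad \bar w'y_t\le\bar w_+'z_t\le0 .
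$$

Put $K_t=\{w\in K_{t-1}:w'y_t\ge0\}$.

Suppose that $v>\varepsilon$ after $T$ steps, and let $\lambda$ attain $v$. Then each $y_t\ne0$, and $K_T$ contains $\lambda+Q$, where

$$
Q=\{\xi:\ \|\xi\|_\infty\le1/m,\ \ |y_t'\xi|\le\varepsilon\ \ (t\le T)\}.
$$

In particular the next centroid is defined. Let $A$ have rows $me_i'$ and $y_t'/\varepsilon$. Put $\tau=T/m$ and $b=4/(k\varepsilon^2)$. By (iv), and the inequality of arithmetic and geometric means applied to the eigenvalues of $A'A$,

$$
\operatorname{vol}Q\ge2^m\det(A'A)^{-1/2}\ge(2/m)^m(1+\tau b)^{-m/2}.
$$

By (i), $\operatorname{vol}K_T\le(1-1/e)^T4^m/m!\le(1-1/e)^T(4e/m)^m$. Comparison gives

$$
0.45\,\tau\le\log(2e)+\tfrac12\log(1+\tau)+\tfrac12\log(1+b),
$$

and hence $\tau\le C[1+\log(1+b)]$. ∎

The remaining procedure is the classical one.

LEMMA 7. *For every $k<m$, $N\le1+3d\log(1+1/\varepsilon)$.*

*Proof.* Retain the first $k-1$ constraints individually. Let $K_0$ be the $d$-dimensional face of $S$ supported on the other indices. Use the centroid of $K_{t-1}$ as the last row, and put $K_t=\{w\in K_{t-1}:w'z_t\ge0\}$.

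Suppose that $v>\varepsilon$ after $T$ steps. The first $k-1$ components of each reply are nonpositive, so $v$ is attained at some $\lambda\in K_0$. Each function $w'z_t$ is positive at $\lambda$ and nonpositive at the centroid of $K_{t-1}$, so (i) applies. Since $z_t\ge-\mathbf 1$, the set $K_T$ contains $(\lambda+\varepsilon K_0)/(1+\varepsilon)$. Thus $(\varepsilon/(1+\varepsilon))^d\le(1-1/e)^T$, and $T\le3d\log(1+1/\varepsilon)$. ∎

THEOREM 2. *Let $1\le k<m$ and $0<\varepsilon\le1$. If $k\le m/2$ or $\varepsilon\le\sigma^2$, then*

$$
c\,(m-k)\log(1+\sigma^2/\varepsilon^2)\le N(m,k,\varepsilon)\le C\,(m-k)\log(1+\sigma^2/\varepsilon^2).
$$

*Proof.* The lower bound is Theorem 1. If $\varepsilon\le\sigma^2$, then $1\le1/\varepsilon\le\sigma^2/\varepsilon^2$, and Lemma 7 suffices.

Let $k\le m/2$, so that $d\ge m/2$ and $1/(2k)\le\sigma^2\le1/k$. For $k\le3$ we have $1/\varepsilon\le6\sigma^2/\varepsilon^2$, and Lemma 7 again suffices. For $k\ge4$ and $k\varepsilon^2\ge1$, we have $\log(1+\sigma^2/\varepsilon^2)\ge1/(4k\varepsilon^2)$, and Lemma 5 applies. For $k\ge4$ and $k\varepsilon^2<1$, we have $\sigma^2/\varepsilon^2\ge1/(2k\varepsilon^2)>1/2$, and Lemma 6 applies. ∎

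For $\varepsilon\le\sigma^2$ the order is $(m-k)\log(1+1/\varepsilon)$. At this accuracy no adaptive choice of aggregates improves by more than a constant factor on keeping $k-1$ of the original constraints and applying the reduction of [1] to the rest.

Since $N$ does not increase with $k$, Theorem 2 extends to $k\le(1-\delta)m$, with $C$ depending on $\delta>0$. Some restriction is necessary. For $k=m-1$ and $\varepsilon=1/m$ the expression (1) is bounded, whereas Lemma 4(a) gives $N\ge\log_8m$. The order of $N$ when $k/m\to1$ and $\varepsilon>\sigma^2$ is not fully determined here.

**5. Relation to Lagrangian methods.** Grigoriadis and Khachiyan [7] showed that price-directive methods without a bound on the width need order $m$ steps at fixed accuracy, up to a logarithmic factor. Theorem 2 shows that $k\le m/2$ aggregated constraints reduce the order to exactly $m/k$.

For finite width, Klein and Young [8] proved a lower bound of order $\rho\varepsilon^{-2}\log m$ for Lagrangian methods when $\rho\varepsilon^{-2}=O(m^{1/2-\delta})$. They count the vertices needed to form an approximate solution, so their bound, unlike ours, does not depend on concealing the data. A solution of (3), however, may already combine $k+1$ vertices, and counting then loses a factor of order $k$. Lemma 2 avoids this loss.

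THEOREM 3. *Let $2\le\rho<\infty$, $1\le k\le m/2$ and $0<\varepsilon\le1/80$. Then*

$$
N_\rho(m,k,\varepsilon)\ge\frac{c\rho}{\varepsilon^2}\log(1+X),\qquad X=\frac m{\rho(k+\varepsilon^{-2})}.
$$

*Proof.* First let $X<10^8$. Put $k_1=\max(k,\lceil m/(5\rho)\rceil)\le m/2$. The rule of Lemma 4(c) for $k_1$ rows serves also for $k$ rows and has width $\rho$. Since $(m-k_1)/(10m)\ge1/20>\varepsilon$, it gives $N_\rho\ge cm\min(1,1/(k_1\varepsilon^2))$. Now $k_1\le k+m/\rho\le C(k+\varepsilon^{-2})$. Hence

$$
N_\rho\ge\frac{cm}{1+k\varepsilon^2}=\frac{c\rho X}{\varepsilon^2},
$$

which suffices.

Now let $X\ge10^8$, and put

$$
\theta=40\varepsilon,\qquad T=\Bigl\lfloor\frac{\rho\log X}{2\theta^2}\Bigr\rfloor,\qquad r=\lceil\max(15\rho k,20T)\rceil,\qquad \alpha=\frac1{4r}.
$$

Then $\theta\le1/2$, $T\ge1$ and $r\le\rho(k+\varepsilon^{-2})\log X$. Consequently $m/(16r)\ge X/(16\log X)\ge\sqrt X$.

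Let $D(w)=\sum w_i\log(mw_i)$. Starting from $w=\mathbf 1/m$, we maintain a positive $w\in S$ such that, after $t\le T$ steps,

$$
w'z_j\ge2\varepsilon\quad(j\le t),\qquad D(w)\le\frac{t\theta^2}{2\rho}\le\frac14\log X. \tag{9}
$$

The set $H=\{i:w_i>\alpha\}$ has fewer than $4r$ elements. If its weight exceeded $1/2$, the log-sum inequality applied to $H$ and its complement would give

$$
D(w)>\frac12\log\frac m{4r}-\log2=\frac12\log\frac m{16r}\ge\frac14\log X,
$$

contrary to (9). Outside $H$ we can therefore form, greedily, $r$ disjoint groups with weights $a_1,\dots,a_r\in[\alpha,2\alpha]$.

Define linear maps $U,M:R^r\to R^m$ by

$$
(U\zeta)_i=\zeta_j,\qquad (Mu)_i=\alpha w_iu_j/a_j\qquad(i\text{ in the }j\text{th group}),
$$

with zero components outside the groups. Then $(Mu)'U\zeta=\alpha u'\zeta$.

Let $L$ be the image under $U'$ of the span of $w$ and the rows of the next matrix $\Lambda$. Let $V$ be the image under $M'$ of the span of $\mathbf 1$, the vector $(\log(mw_i))$ and the earlier replies. We have $\dim L\le k+1$ and $\dim V\le T+1\le r/10$. The number $s=2r/\rho$ lies between $30k$ and $r$. Lemma 2 thus supplies $\zeta\perp L$ and $u\perp V$.

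Reply $U\zeta$. This vector lies in the kernel of $\Lambda$, and its components lie in $[-1,\rho-1]$. Replace $w$ by $w+h$, where $h=\theta Mu$. Since $|h_i|\le w_i/2$ and $\mathbf 1'h=0$, the new vector is positive and belongs to $S$. Its inner products with the earlier replies are unchanged, and

$$
(w+h)'U\zeta=\theta\alpha u'\zeta\ge\theta/20=2\varepsilon .
$$

Finally, using $\sum h_i\log(mw_i)=0$ and $\log(1+x)\le x$,

$$
D(w+h)-D(w)\le\sum_i\frac{h_i^2}{w_i}=\theta^2\alpha^2\sum_j\frac{u_j^2}{a_j}\le\theta^2\alpha s=\frac{\theta^2}{2\rho}.
$$

Thus (9) persists. By Lemma 1, $N_\rho\ge T+1>\rho\log X/(3200\varepsilon^2)$. ∎

Under the hypotheses of Theorem 3, comparison with Lemma 5 determines the order of $N_\rho$ in two ranges. If $k\ge\varepsilon^{-2}$, it is

$$
\rho\varepsilon^{-2}\log\bigl(1+m/(\rho k)\bigr).
$$

If $\rho(k+\varepsilon^{-2})\le m^{1-\delta}$ for a fixed $\delta>0$, it is $\rho\varepsilon^{-2}\log m$, with constants depending on $\delta$. Throughout the second range a single aggregated constraint is therefore optimal to within a constant factor.

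Recent bounds for different oracles include those of Diakonikolas and Kornowski [17] for packing and covering programs. Obozov and Gasnikov [18] obtain a formula for smooth convex minimization that, like (1), is uniform in dimension and accuracy.
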